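# Selection Is Consistent Whenever Screening Is in the High-Dimensional Linear Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imori, Katayama and Wakaki rank the variables of a normal linear model by residual sums of squares and then choose one of the resulting nested models. Their consistency theorem requires residual degrees of freedom proportional to $n$, bounded misspecification, and a squared signal of larger order than $\log p$. We replace these assumptions by a necessary and sufficient condition. For each level $\alpha$ we construct a rule whose error probability is at most $\alpha+K\eta$, where $\eta$ is the probability that the nested family misses the target model and $K$ is bounded in terms of $\alpha$ alone. The inequality holds in finite samples, with unknown variance, for every full rank design with $p\le n$ and every mean vector for which at least one regression coefficient is zero. Hence consistent selection from the nested family is possible exactly when the screening is consistent. In particular, the exact recovery boundary for orthogonal designs with known variance is attained for every design, with no residual degrees of freedom and no sparsity. One zero coefficient is indispensable. When the number of zeros grows, $K$ tends to $20+60/\alpha$, which is optimal up to a factor of order $\log(1/\alpha)$.

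AMS 2010 *subject classifications*: Primary 62J05; Secondary 62J15.

Key words: High-dimensional analysis; misspecification; saturated design; screening and selection method; unknown variance; variable selection.

## 1 Introduction

Regression data often contain almost as many explanatory variables as observations, and a large share of the variables may be relevant. Few degrees of freedom then remain for estimating the error variance. If the linear model is only an approximation, even these carry a bias of unknown size. It may be easy to rank the variables and still be hard to decide where the ranking should be cut.

Zheng & Loh (1995) reduced subset selection to a nested problem by ordering $t$ statistics. The related knock-one-out (KOO) method goes back to Nishii et al. (1988). Imori, Katayama and Wakaki, cited below as IKW, combined this ranking with a sequence of $F$ tests. They proved consistency when $p/n$ has a limit below one, the squared misspecification is $O(n)$, and the smallest noncentrality parameter $\delta_{\min}^2$ dominates $\log p$. Later KOO theory treats multivariate responses, nonnormal errors and data-based thresholds (Oda & Yanagihara, 2020; Bai et al., 2023; Sakurai et al., 2025). It continues to take its scale from the residuals of the full model.

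Sharp signal conditions are known for sequence models with a known noise level. With $p_0$ nonzero means among $p$, the boundary for exact recovery is, to first order, $\sqrt{2\log p_0}+\sqrt{2\log(p-p_0)}$ standard errors. Butucea et al. (2018) gave minimax bounds and selectors that adapt to sparsity, and noted that independence is the least favorable case. Gao & Stoev (2020) established the boundary for thresholding under a broad class of dependence structures. A particular design or mean vector can be much easier than this boundary indicates.

Inference without residuals has been studied for saturated experiments, where the variance is estimated from the smallest effects (Lenth, 1989). Wang & Voss (2001) and Wu & Wang (2007) obtained error control for orthogonal designs, and Kinateder et al. (2000) gave confidence intervals for nonorthogonal ones. These works concern coverage and the level of tests, and do not aim at exact recovery.

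We show that cutting the ranking needs no stronger signal than producing it. For each individual design and mean vector with $p_0<p$, our rule competes with an oracle that knows $p_0$ and keeps the $p_0$ highest ranked variables. To our knowledge, neither this comparison nor the attainment of the sharp boundary without information on the variance or the sparsity was known.

The rule has two parts. The first is an upper confidence bound for the variance that is valid for every mean vector. It borrows the truncated pivots of selective inference (Lee et al., 2016; Loftus & Taylor, 2015), and symmetrizes the truncation to remove the unknown mean. The second is a step-up rule based on quantiles of Gaussian maxima. Such quantiles appear in Westfall & Young (1993), and step-up rules for dependent statistics in Dunnett & Tamhane (1992) and Romano & Shaikh (2006). The comparison with the oracle rests on the Gaussian correlation inequality of Royen (2014).

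Section 2 describes the model and the rule. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model Frameworks and Proposed Method

### 2.1 High-dimensional linear regression model

We observe
$$\boldsymbol y=\boldsymbol\mu_*+\sigma_*\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(\boldsymbol 0_n,\boldsymbol I_n),$$
where $\boldsymbol\mu_*\in\mathbb R^n$ and $\sigma_*>0$ are unknown. The design $\boldsymbol X$ is a fixed $n\times p$ matrix of rank $p$, with $2\le p\le n$. The mean need not lie in its column space. Put
$$\boldsymbol\beta=(\boldsymbol X'\boldsymbol X)^{-1}\boldsymbol X'\boldsymbol\mu_*,\qquad j_F=\{1,\dots,p\},\qquad j_0=\{\ell:\beta_\ell\ne0\}.$$
The target is $j_0$. We write $p_0=|j_0|$, $A=j_F\setminus j_0$ and $q=|A|=p-p_0$. For $j\subset j_F$, let $\boldsymbol P_j$ be the projection onto the columns indexed by $j$, and let $RSS(j)=\|\boldsymbol y-\boldsymbol P_j\boldsymbol y\|^2$.

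Let $\boldsymbol a_\ell$ be the $\ell$th column of $\boldsymbol X(\boldsymbol X'\boldsymbol X)^{-1}$, scaled to unit length. These vectors are linearly independent, and $\boldsymbol a_\ell$ is orthogonal to every column of $\boldsymbol X$ except the $\ell$th. Hence $\boldsymbol\Pi_B=\boldsymbol P_{j_F}-\boldsymbol P_{j_F\setminus B}$ is the projection onto the span of $\{\boldsymbol a_\ell:\ell\in B\}$. Define
$$Z_\ell=\boldsymbol a_\ell'\boldsymbol y=\sigma_*(\theta_\ell+\xi_\ell),\qquad \theta_\ell=\boldsymbol a_\ell'\boldsymbol\mu_*/\sigma_*,\qquad \xi_\ell=\boldsymbol a_\ell'\boldsymbol\varepsilon .$$
Then $Z_\ell^2=RSS(j_F\setminus\{\ell\})-RSS(j_F)$, and $\theta_\ell\neq0$ exactly when $\ell\in j_0$. The $\xi_\ell$ are standard normal with known correlations. With $\Delta=\min_{\ell\in j_0}|\theta_\ell|$, the signal strength used by IKW is
$$\delta_{\min}^2=\min_{j\not\supset j_0}\|\boldsymbol\Pi_{j_F\setminus j}\boldsymbol\mu_*\|^2=\sigma_*^2\Delta^2.$$

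Their main result, Theorem 2 of IKW, treats $\sigma_*$ as fixed and assumes the following.

(C1) $p/n$ and $p_0/n$ converge to limits below $1$.

(C2) $\delta_{\min}^2/\log p\to\infty$.

(C3) $\|\boldsymbol\mu_*-\boldsymbol P_{j_F}\boldsymbol\mu_*\|^2=O(n)$.

It states that their nested model criterion (NC) selects $j_0$ with probability tending to one, provided its threshold $\gamma_n$ satisfies $\log p=o(\gamma_n)$ and $\gamma_n=o(\delta^2_{\min})$. We assume these conditions only where we say so.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The density and distribution function of $\chi_k=(\chi^2_k)^{1/2}$ are $g_k$ and $G_k$. For nonempty $B\subset j_F$, put $M_B=\max_{\ell\in B}|\xi_\ell|$ and $W(B)=\mathrm E[M_B]$.

### 2.2 Proposed method

We keep the screening of IKW and add the empty model. Let $T_1<\dots<T_p$ be the ordered values of $|Z_1|,\dots,|Z_p|$; ties have probability zero. Let $B_k$ consist of the indices of the $k$ smallest values, with $B_0=\emptyset$. The nested family and its failure probability are
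$$\hat{\mathcal J}_n=\{j_F\setminus B_k:0\le k\le p\},\qquad \eta=Pr(j_0\notin\hat{\mathcal J}_n).$$
Any rule that chooses from $\hat{\mathcal J}_n$ errs with probability at least $\eta$.

Fix a level $\alpha\in(0,1)$ and put
$$\nu=\frac\alpha6,\qquad \nu_k=\frac{\nu}{(k+1)(k+2)},$$
so that $\sum_{k\ge0}\nu_k=\nu$.

We first bound the variance. For nonempty $B$, let $\boldsymbol v_B=\boldsymbol\Pi_B\boldsymbol y$, $\boldsymbol u_B=\boldsymbol y-\boldsymbol v_B$, and
$$r_B=\|\boldsymbol v_B\|,\qquad
\rho_B=\min_{\ell\notin B}\frac{|\boldsymbol a_\ell'\boldsymbol u_B|}{|\boldsymbol a_\ell'\boldsymbol v_B|+\max_{i\in B}|\boldsymbol a_i'\boldsymbol v_B|},$$
with $\rho_{j_F}=\infty$. Here $r_B^2=RSS(j_F\setminus B)-RSS(j_F)$. The factor $\rho_B$ measures how far $\boldsymbol v_B$ can be stretched, in either direction, while $B$ stays at the bottom of the ranking. Indeed, $Z_i=\boldsymbol a_i'\boldsymbol v_B$ for $i\in B$, so the triangle inequality gives
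$$\rho_B>1\quad\Longrightarrow\quad B=B_{|B|}.\tag{1}$$
For $1\le k\le p$ define
$$\bar\sigma_k=\inf\{s>0:\ G_k(r_{B_k}/s)\le\nu_k\,G_k(\rho_{B_k}r_{B_k}/s)\},\qquad \inf\emptyset=\infty.\tag{2}$$
Let $\bar\sigma_0=\sqrt{RSS(j_F)}/G_{n-p}^{-1}(\nu_0)$ if $n>p$, and $\bar\sigma_0=\infty$ if $n=p$. Our bound for $\sigma_*$ is
$$\bar\sigma=\min_{0\le k\le p}\bar\sigma_k.$$

We then cut the ranking. For nonempty $B$ define $c(B)$ by $Pr\{M_B\ge c(B)\}=\nu$, and define $c(\emptyset)$ by $2\bar\Phi(c(\emptyset))=\nu$. The function $c$ depends only on $\boldsymbol X$ and $\alpha$, and it is nondecreasing under inclusion. The *self-calibrated nested criterion* is
$$\mathrm{SNC}(\alpha)=j_F\setminus B_{\hat k},\qquad \hat k=\min\{0\le k\le p-1:\ T_{k+1}\ge\bar\sigma\,c(B_k)\},$$
with $\hat k=p$ if there is no such $k$.

Only the sets $B_0,\dots,B_p$ are examined. The quantiles $c(B_k)$ can be simulated from $O(\alpha^{-2}\log(p/\alpha))$ normal vectors, as justified at the end of Appendix A.2, so the computation takes polynomial time.

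## 3 Properties of the Proposed Method

We begin with the screening. For $1\le p_0<p$, put
$$L=\min_{\ell\in j_0}(|\theta_\ell|-|\xi_\ell|),\qquad U=\inf_{t\ge0}\{q\bar\Phi(t)+p_0\bar\Phi(\Delta-t)\}.$$
Screening succeeds if $L>M_A$. The first theorem shows that this sufficient condition is also necessary, up to a factor that does not depend on the dimension or the correlations.

**Theorem 1.** *Let $1\le p_0<p$. Then*
$$\eta\le Pr(L\le M_A)\le\min\Big[\,2U,\ \exp\big\{-\tfrac18\big(\Delta-W(j_0)-W(A)\big)_+^2\big\}\Big].\tag{3}$$
*Conversely, if $\eta\le1/20$, then for every $t>0$,*
$$Pr(L\le t)\,Pr(M_A\ge t)\le Pr(L\le M_A)\le10\eta.\tag{4}$$

The proof is in Appendix A.1. To state the main theorem, define for $q\ge1$
$$b=\log(1/\nu_q),\qquad h=2bq^{-3/4},\qquad \kappa=\big(1+\sqrt{2b/q}\big)e^h,\qquad \lambda=\kappa\exp(q^{-1/4}/2),$$
$$K(\alpha,q)=20\exp\{qh(\kappa^2-1)\}+\frac{60\lambda}{\alpha}\exp\{b(\lambda^2-1)\}.$$

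**Theorem 2.** *For every $\boldsymbol X$ of rank $p\le n$, every $\boldsymbol\mu_*\in\mathbb R^n$, every $\sigma_*>0$ and every $\alpha\in(0,1)$, the following hold.*

*(a) $Pr(\bar\sigma<\sigma_*)\le\alpha/6$ and $Pr\{\mathrm{SNC}(\alpha)\not\subset j_0\}\le5\alpha/6$.*

*(b) If $p_0<p$, then*
$$\eta\ \le\ Pr\{\mathrm{SNC}(\alpha)\ne j_0\}\ \le\ \alpha+K(\alpha,q)\,\eta.\tag{5}$$

*(c) There is an absolute constant $C$ such that $\sup_{q\ge1}K(\alpha,q)\le\exp(C\alpha^{-5})$. If $q\to\infty$ and $\log(1/\alpha)=o(q^{1/6})$, then $K(\alpha,q)=\{1+o(1)\}(20+60/\alpha)$.*

The proof is in Appendix A.2. Part (a) controls false inclusions even when the signals are weak and the screening fails. Part (b) yields consistency. In the corollary all parameters may vary with $n$, and a rule is called consistent if it equals $j_0$ with probability tending to one.

**Corollary 1.**

*(a) Let $p_0<p$. There are levels $\alpha_n$ for which $\mathrm{SNC}(\alpha_n)$ is consistent if and only if $\eta\to0$. Any $\alpha_n\to0$ with $\alpha_n^5\log(1/\eta)\to\infty$ may be used. If $\eta\not\to0$, no rule with values in $\hat{\mathcal J}_n$ is consistent.*

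*(b) Let $p\to\infty$, $\alpha_n=(\log p)^{-1/6}$ and $\epsilon>0$. Then $\mathrm{SNC}(\alpha_n)$ is consistent, uniformly over all designs, means and variances such that $1\le p_0<p$ and*
$$\Delta\ge(1+\epsilon)\big\{\sqrt{2\log p_0}+\sqrt{2\log(p-p_0)}\big\}.\tag{6}$$

*(c) Let $\sigma_*$ be fixed and assume (C1)–(C3), allowing $p_0=p$. Then $\mathrm{SNC}(\alpha_n)$ is consistent whenever $\alpha_n\to0$, $\alpha_n\ge1/n$ and $\alpha_n^5\Delta^2\to\infty$.*

The proof is in Appendix A.3. Part (c) with $\alpha_n=\max(\gamma_n^{-1/5},1/n)$ covers every case of the theorem of IKW. If $p\to\infty$, the level in (b) also qualifies, and $\gamma_n$ is not needed.

Some dependence of the level on the rate of $\eta$ in (a) is unavoidable. Take $\boldsymbol X=\boldsymbol I_n$ and $\sigma_*=1$, and suppose that a rule has error probability $e_n\to0$ at $\boldsymbol\mu_*=(0,0,n,\dots,n)'$. Change the second coordinate to $d_n\to\infty$, where $e_n\exp(d_n^2)\to0$. By the Cauchy–Schwarz inequality, the rule returns the old model with probability at least $1-\{e_n\exp(d_n^2)\}^{1/2}$. It is therefore inconsistent, although $\eta\to0$.

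The next theorem gives further limits on improvement. In it, $\tilde j$ is an arbitrary rule, not necessarily based on the screening.

**Theorem 3.**

*(a) For every $\boldsymbol X$, every $\tilde j$ and every $D>0$,*
$$Pr_{\boldsymbol\mu_*=\boldsymbol 0,\,\sigma_*=1}(\tilde j\ne j_0)+\sup_{(\boldsymbol\mu_*,\sigma_*):\ p_0=p,\ \Delta\ge D}Pr(\tilde j\ne j_0)\ge1.$$

*(b) Let $\boldsymbol X=\boldsymbol I_p$ and $\sigma_*=1$, and fix $\alpha\in(0,1/4]$ and $K>0$. Suppose that for all large $p$ there is a rule with $Pr(\tilde j\ne j_0)\le\alpha+K\eta$ for all $\boldsymbol\mu_*$ with $q\ge p/3$. Then $K\ge1/\{8\alpha\log(e/\alpha)\}$.*

*(c) Let $\boldsymbol X$ have orthogonal columns and let $\sigma_*=1$. Let sequences $1\le p_0<p$ and $\Delta>0$ be given. Suppose that some rule, which may depend on them, is consistent uniformly over all means with these values of $p_0$ and $\Delta$. Then $U\to0$, and in particular*
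$$\Delta\ge\{1-o(1)\}\big\{\sqrt{2\log p_0}+\sqrt{2\log(p-p_0)}\big\}.$$

The proof is in Appendix A.4. By (a), no rule satisfies (5) with $\alpha<1/2$ if $p_0=p$ is allowed. By (b), the limit $20+60/\alpha$ is optimal up to a logarithmic factor, even among rules that know the variance.

Part (c) is a version of the known lower bounds (Butucea et al., 2018; Gao & Stoev, 2020), included for comparison. It makes $U\to0$ necessary for an orthogonal design with $\sigma_*$, $p_0$ and $\Delta$ known. By (3) and Corollary 1(a), the same condition is sufficient for every design with $\sigma_*$ unknown.

IKW also consider the model $j_*$ minimizing $Risk(j)=\mathrm E\|\boldsymbol\mu_*-\boldsymbol P_j\boldsymbol y\|^2$. Their conditions for $j_*=j_0$ make $\delta_{\min}^2$ of larger order than the condition number of $\boldsymbol X'\boldsymbol X$. An elementary refinement of their argument gives a weaker, finite sample condition. Let $\boldsymbol\Gamma_B=(\boldsymbol a_k'\boldsymbol a_\ell)_{k,\ell\in B}$.

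**Theorem 4.** *If $p_0\ge1$ and $\Delta^2>\lambda_{\max}(\boldsymbol\Gamma_{j_0})$, then $j_0$ is the unique minimizer of the risk, so Theorem 2 and Corollary 1 apply to $j_*$. Moreover, $\lambda_{\max}(\boldsymbol\Gamma_{j_0})$ is at most the condition number of $\boldsymbol X'\boldsymbol X$.*

The proof is in Appendix A.5.

## 4 Examples

The following examples are analytic, and each lies outside (C1)–(C3).

*No usable residuals.* If $p=n$, the NC is undefined. If $p<n$ and the misspecification grows while everything else is fixed, all its $F$ statistics tend to zero, and it returns a model with one variable. In contrast, neither bound in (5) depends on $\boldsymbol\mu_*-\boldsymbol P_{j_F}\boldsymbol\mu_*$. By Corollary 1(b), $\Delta^2\ge(8+\epsilon)\log p$ suffices for every $p_0<p$. For $p=n$ and $p_0=n-1$, the condition $\Delta^2\ge(2+\epsilon)\log n$ suffices. In that case the data contain a single direction of pure noise, and the rule is not told which one it is.

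*Nearly collinear variables.* Let $p\ge3$ and $(\boldsymbol X'\boldsymbol X)^{-1}=\omega\boldsymbol I_p+(1-\omega)\boldsymbol 1_p\boldsymbol 1_p'$, where $0<\omega\le1/\log p$. The $\xi_\ell$ are jointly distributed as $\sqrt{1-\omega}\,z_0+\sqrt\omega\,z_\ell$, with $z_0,\dots,z_p$ independent standard normal. Thus $W(B)\le1+\sqrt{2\omega\log(2p)}\le3$, and (3) gives $\eta\le\exp\{-(\Delta-6)_+^2/8\}$. For $p_0<p$, consistent selection is possible when $\Delta\to\infty$ at any rate.

*A few weak signals among many strong ones.* Let $q\ge1$ be fixed and the design arbitrary. Suppose that the $k$th smallest nonzero $|\theta_\ell|$ is at least $d+\sqrt{2\log k}$. Splitting the event $\{L\le M_A\}$ at $d/2$ gives
$$\eta\le e^{-d^2/8}\Big\{q+\sum_{k\ge1}k^{-1}e^{-(d/2)\sqrt{2\log k}}\Big\},$$
which tends to zero as $d\to\infty$, uniformly in $p$. The weakest signal may thus lie far below the usual threshold $\sqrt{2\log p}$.

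## 5 Conclusions

If at least one coefficient vanishes, consistency of the screening is necessary and sufficient for consistent selection from the nested family. The variables at the bottom of the ranking bound the noise level accurately enough that residual degrees of freedom, correct specification and sparsity are all unnecessary.

The proofs use normal homoscedastic errors and $p\le n$, so they do not cover the nonnormal or multivariate settings of the KOO literature. For a particular correlated design, a method that abandons this ranking may succeed when $\eta\not\to0$. Our optimality among all rules is the worst-case statement that follows from Theorem 3(c). The constant $K(\alpha,q)$ has not been optimized and is very large for small or moderate $q$. A logarithmic gap also remains between Theorems 2(c) and 3(b).

## Appendix

The rule is unchanged when $\boldsymbol y$ is multiplied by a positive constant. We therefore take $\sigma_*=1$, except in the proof of Theorem 3(a). Minima and maxima of finitely many atomless variables are atomless, so strict and weak inequalities for $L$ and $M_B$ may be interchanged. We use four known facts.

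Fact 1 (Borell, 1975; Boucheron et al., 2013): Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and let $F$ be the distribution function of $f(\boldsymbol\varepsilon)$. For all $t$ and all $x\ge0$,
$$\Phi^{-1}(F(t+x))\ge\Phi^{-1}(F(t))+x,\qquad Pr\{f(\boldsymbol\varepsilon)\ge \mathrm Ef(\boldsymbol\varepsilon)+x\}\le e^{-x^2/2}.$$
In particular, $Pr(\chi_k>\sqrt k+x)\le e^{-x^2/2}$.

Fact 2 (Royen, 2014): If $C_1,C_2\subset\mathbb R^n$ are closed, convex and symmetric about the origin, then $Pr(\boldsymbol\varepsilon\in C_1\cap C_2)\ge Pr(\boldsymbol\varepsilon\in C_1)Pr(\boldsymbol\varepsilon\in C_2)$. By inclusion–exclusion, the same holds for their complements.

Fact 3: $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, and $W(B)\le\sqrt{2\log(2|B|)}$.

Fact 4: If a probability density on an interval is multiplied by a nonnegative nondecreasing function and renormalized, its distribution function does not increase at any point.

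We also need two inequalities. Since $g_k(x)\propto x^{k-1}e^{-x^2/2}$ and $1-e^{-2h}\le2h$, we have, for all $h,x>0$,
$$e^{-h}g_k(e^{-h}x)\le e^{h(x^2-k)}g_k(x),\qquad G_k(e^{-h}x)\le e^{h(x^2-k)}G_k(x).\tag{A.1}$$
The second bound follows by integrating the first over $(0,x)$.

Next, for nonempty $B$, $t>0$ and any $\lambda\ge1$,
$$Pr(M_B\ge\lambda t)\ge\lambda^{-1}e^{-(\lambda^2-1)t^2/2}\,Pr(M_B\ge t).\tag{A.2}$$
To see this, we use the form of the density of a Gaussian maximum found in Chernozhukov et al. (2015). Put $\gamma_{\ell i}=\boldsymbol a_\ell'\boldsymbol a_i$, so that $\xi_\ell-\gamma_{\ell i}\xi_i$ is independent of $\xi_i$. Splitting according to the index and sign of the maximum shows that $M_B$ has density $\phi(x)\psi(x)$ on $(0,\infty)$, where
$$\psi(x)=2\sum_{i\in B}Pr\big\{-(1+\gamma_{\ell i})x\le\xi_\ell-\gamma_{\ell i}\xi_i\le(1-\gamma_{\ell i})x\ \text{ for all }\ell\in B\setminus\{i\}\big\}.$$
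This function is nondecreasing. Fact 4 on $(t,\infty)$ gives $Pr(M_B\ge\lambda t)/Pr(M_B\ge t)\ge\bar\Phi(\lambda t)/\bar\Phi(t)$. Since $t\bar\Phi(t)/\phi(t)=\int_0^\infty e^{-x-x^2/(2t^2)}dx$ increases in $t$, (A.2) follows.

### A.1 Proof of Theorem 1

Write $M=M_A$. Then $\eta=Pr(\min_{\ell\in j_0}|\theta_\ell+\xi_\ell|\le M)$, so
$$\eta\le Pr(L\le M)\le Pr(M_{j_0}+M\ge\Delta).$$
For every $t$, the last event implies $M\ge t$ or $M_{j_0}\ge\Delta-t$, and a union bound gives $2U$. Fact 1 applied to $(M_{j_0}+M)/2$ gives the exponential bound. This proves (3).

For nonempty $S\subset j_0$, put $L_S=\min_{\ell\in S}(|\theta_\ell|-|\xi_\ell|)$ and $F_S(t)=Pr(L_S\le t)$. As sets of values of $\boldsymbol\varepsilon$, both $\{L_S\ge t\}$ and $\{M\le t\}$ are closed, convex and symmetric. By Fact 2,
$$Pr(L_S\le t,\ M\ge t)\ge F_S(t)\,Pr(M\ge t).\tag{A.3}$$
Taking $S=j_0$ gives the first inequality in (4).

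Since $\big||\theta_\ell|-|\xi_\ell|\big|=\min(|\theta_\ell+\xi_\ell|,|\theta_\ell-\xi_\ell|)$, the event $|L_S|\le M$ forces the screening to fail for $\boldsymbol\varepsilon$ or for $-\boldsymbol\varepsilon$. Hence
$$Pr(|L_S|\le M)\le2\eta.\tag{A.4}$$
It remains to bound $F_{j_0}(0)$. We do so in three steps.

*Step 1: $F_{\{\ell\}}(0)\le2\eta$ for $\ell\in j_0$.* Choose $i\in A$. By the symmetry of $\boldsymbol\varepsilon$ we may assume $\theta_\ell>0$. The variables $V_\pm=\xi_\ell\pm\xi_i$ are independent and centered, and their variances sum to $4$. The probabilities $\pi_\pm=Pr(V_\pm<-\theta_\ell)$ are therefore at most $1/2$, and the larger is at least $\bar\Phi(\theta_\ell)$. The event $|\theta_\ell+\xi_\ell|\le|\xi_i|$ is the same as $(\theta_\ell+V_+)(\theta_\ell+V_-)\le0$. Thus
$$\eta\ge\pi_++\pi_--2\pi_+\pi_-\ge\max(\pi_+,\pi_-)\ge\bar\Phi(\theta_\ell)=F_{\{\ell\}}(0)/2.$$

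*Step 2: if $F_S(0)\le1/2$, then $F_S(0)\le8\eta$.* Write $F_S(0)=\Phi(z)$ with $z\le0$, and let $x=\Phi^{-1}(3/4)$. As $\Phi$ is log-concave, $\Phi(z+x)/\Phi(z)$ decreases in $z$ and $\Phi(z-x)/\Phi(z)$ increases in $z$. At $z=0$ these ratios equal $3/2$ and $1/2$. Since $L_S$ is 1-Lipschitz in $\boldsymbol\varepsilon$, Fact 1 gives
$$F_S(x)\ge\Phi(z+x)\ge\tfrac32F_S(0),\qquad F_S(-x)\le\Phi(z-x)\le\tfrac12F_S(0).$$
Also $Pr(M\ge x)\ge2\bar\Phi(x)=1/2$. By (A.4) and (A.3),
$$2\eta\ge Pr(L_S\le x,\ M\ge x)-F_S(-x)\ge\tfrac34F_S(0)-\tfrac12F_S(0),$$
as required.

*Step 3.* Let $\eta\le1/20$, and enlarge $S$ from a singleton to $j_0$ one element at a time. If $F_S(0)\le8\eta$, then Step 1 gives $F_{S\cup\{\ell\}}(0)\le10\eta\le1/2$, and Step 2 improves this to $8\eta$. Hence $F_{j_0}(0)\le8\eta$. Together with (A.4),
$$Pr(L\le M)\le F_{j_0}(0)+Pr(|L|\le M)\le10\eta.\qquad\square$$

### A.2 Proof of Theorem 2

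*Step 1: validity of $\bar\sigma$.* Fix a nonrandom set $B$ of size $k\ge1$. Write $\boldsymbol v_B=r_B\boldsymbol d$, where $\boldsymbol d$ lies on the unit sphere of the range of $\boldsymbol\Pi_B$; for $k=1$ this sphere has two points. Put $R_B=\rho_Br_B$, so that
$$R_B=\min_{\ell\notin B}\frac{|\boldsymbol a_\ell'\boldsymbol u_B|}{|\boldsymbol a_\ell'\boldsymbol d|+\max_{i\in B}|\boldsymbol a_i'\boldsymbol d|}.$$
This is positive almost surely. It depends only on $\boldsymbol u_B$ and the unordered pair $\{\boldsymbol d,-\boldsymbol d\}$.

The vectors $\boldsymbol u_B$ and $\boldsymbol v_B$ are independent, and $(r_B,\boldsymbol d)$ has density proportional to $g_k(r)\exp(r\boldsymbol d'\boldsymbol\mu_*)$. Given $\boldsymbol u_B$ and $\{\boldsymbol d,-\boldsymbol d\}$, the density of $r_B$ is therefore proportional to
$$g_k(r)\cosh(r\boldsymbol d'\boldsymbol\mu_*),\qquad r>0.$$
The second factor is nondecreasing in $r$, whatever $\boldsymbol\mu_*$ is. The set $\{r:G_k(r)\le\nu_kG_k(R_B)\}$ is an initial subinterval of $(0,R_B)$. It has probability $\nu_k$ under the density $g_k$ truncated to $(0,R_B)$. Applying Fact 4 and then taking expectations gives
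$$Pr\{G_k(r_B)\le\nu_kG_k(R_B)\}\le\nu_k\,Pr(r_B<R_B)=\nu_k\,Pr(\rho_B>1).$$
By (1), the events $\{\rho_B>1\}$ are disjoint for distinct sets $B$ of size $k$. Summing over these sets yields
$$Pr\{G_k(r_{B_k})\le\nu_kG_k(R_{B_k})\}\le\nu_k.\tag{A.5}$$

For $r<R$, the ratio $G_k(r/s)/G_k(R/s)$ is the probability of $(0,r)$ under the density proportional to $x^{k-1}e^{-x^2/(2s^2)}$ on $(0,R)$. By Fact 4 it is nonincreasing in $s$. For $r\ge R$, the inequality in (2) never holds. Hence $\bar\sigma_k<1$ implies the event in (A.5).

For $k=0$ and $n>p$, the variable $RSS(j_F)$ is noncentral chi-square and is stochastically at least $\chi^2_{n-p}$. So $Pr(\bar\sigma_0<1)\le\nu_0$. Summing over $k$ gives $Pr(\bar\sigma<1)\le\nu$.

*Step 2: a step-up inequality.* For $i\in A$ put $D_i=\{\ell\in A:|\xi_\ell|<|\xi_i|\}$, and let
$$\mathcal E=\{|\xi_i|\ge c(D_i)\text{ for some }i\in A\}.$$
We claim that $Pr(\mathcal E)\le4\nu$.

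On $\mathcal E$, let $I$ be the least such index and put $H=|\xi_I|$. Define $\tilde{\mathcal E}$, $\tilde I$ and $\tilde H$ in the same way from an independent copy $\tilde{\boldsymbol\xi}$ of $\boldsymbol\xi=(\xi_\ell)$. By exchangeability,
$$Pr(\mathcal E\cap\tilde{\mathcal E}\cap\{\tilde H\ge H\})\ge Pr(\mathcal E)^2/2.$$
On this event there are two cases.

If $\tilde I\in D_I$, then $D_I$ is nonempty and $\max_{\ell\in D_I}|\tilde\xi_\ell|\ge\tilde H\ge H\ge c(D_I)$. Conditioning on $\boldsymbol\xi$ shows that this case has probability at most $\nu Pr(\mathcal E)$.

If $\tilde I\notin D_I$, then $|\xi_{\tilde I}|\ge H\ge c(\emptyset)$. Conditioning on $\tilde{\boldsymbol\xi}$ shows that this case has probability at most $\nu Pr(\tilde{\mathcal E})$.

Thus $Pr(\mathcal E)^2/2\le2\nu Pr(\mathcal E)$, which proves the claim.

*Step 3: proof of (a).* Suppose that $\bar\sigma\ge1$ and that $\mathrm{SNC}(\alpha)$ contains an element of $A$. Among such elements, let $i$ have the smallest $|Z_i|=|\xi_i|$. Then $D_i=A\cap B_{\hat k}$, so
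$$|\xi_i|\ge T_{\hat k+1}\ge c(B_{\hat k})\ge c(D_i),$$
and $\mathcal E$ occurs. Steps 1 and 2 give $Pr\{\mathrm{SNC}(\alpha)\not\subset j_0\}\le5\nu$.

We turn to (b). The lower bound holds because $\mathrm{SNC}(\alpha)\in\hat{\mathcal J}_n$. The upper bound follows from (a) if $p_0=0$, and it is trivial if $\eta>1/20$, since $K\ge20$. Assume from now on that $1\le p_0<p$ and $\eta\le1/20$.

*Step 4: $Pr(\rho_A\le1)\le20\eta$.* Since $\boldsymbol\Pi_A\boldsymbol\mu_*=\boldsymbol 0$, we have $\boldsymbol v_A=\boldsymbol\Pi_A\boldsymbol\varepsilon$. Put $\boldsymbol e=\boldsymbol\varepsilon-\boldsymbol v_A$. The noise vectors $\boldsymbol e+\boldsymbol v_A$ and $\boldsymbol e-\boldsymbol v_A$ are both standard normal, and they give the same value of $M_A$. By (4), the inequality $L>M_A$ holds for both with probability at least $1-20\eta$. In that case, for every $\ell\in j_0$,
$$|\theta_\ell|>M_A+\max_\pm|\boldsymbol a_\ell'(\boldsymbol e\pm\boldsymbol v_A)|=M_A+|\boldsymbol a_\ell'\boldsymbol e|+|\boldsymbol a_\ell'\boldsymbol v_A|.$$
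Since $\boldsymbol a_\ell'\boldsymbol u_A=\theta_\ell+\boldsymbol a_\ell'\boldsymbol e$ and $M_A=\max_{i\in A}|\boldsymbol a_i'\boldsymbol v_A|$, this implies $\rho_A>1$.

*Step 5: accuracy of $\bar\sigma$.* Write $r=r_A$, $R=R_A$ and $r_1=\sqrt q+\sqrt{2b}$, so that $e^hr_1=\kappa\sqrt q$. Because $\boldsymbol v_A$ is centered, $r$ has the $\chi_q$ distribution and is independent of $R$. Fact 1 gives $Pr(r>r_1)\le e^{-b}=\nu_q$.

By (A.1), the density of $e^hr$ on $(0,\kappa\sqrt q\,]$ is at most $e^{qh(\kappa^2-1)}g_q$. Conditioning on $R$ and using Step 4, we obtain
$$Pr(\rho_A\le e^h,\ r\le r_1)=Pr(R\le e^hr\le\kappa\sqrt q)\le e^{qh(\kappa^2-1)}Pr(R\le r)\le20e^{qh(\kappa^2-1)}\eta.$$
Therefore the event $\mathcal G=\{r\le r_1,\ \rho_A>e^h\}$ satisfies
$$Pr(\mathcal G^c)\le\nu_q+20e^{qh(\kappa^2-1)}\eta.\tag{A.6}$$

On $\mathcal G$ we have $B_q=A$ by (1). Apply (A.1) with $x=e^hr/\lambda\le\kappa\sqrt q/\lambda$. Since $\kappa^2/\lambda^2=\exp(-q^{-1/4})\le1-q^{-1/4}/2$,
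$$\frac{G_q(r/\lambda)}{G_q(R/\lambda)}\le\frac{G_q(r/\lambda)}{G_q(e^hr/\lambda)}\le\exp\Big\{qh\Big(\frac{\kappa^2}{\lambda^2}-1\Big)\Big\}\le\exp(-hq^{3/4}/2)=\nu_q.$$
Thus $\bar\sigma\le\bar\sigma_q\le\lambda$ on $\mathcal G$.

*Step 6: proof of (b).* Put $\tau=c(A)$. By Fact 3, $\nu=Pr(M_A\ge\tau)\le qe^{-\tau^2/2}$, so $\tau^2\le2\log(q/\nu)\le2b$. Combining (4) and (A.2),
$$Pr(L\le\lambda\tau)\le\frac{10\eta}{Pr(M_A\ge\lambda\tau)}\le\frac{10\lambda}{\nu}e^{b(\lambda^2-1)}\eta.\tag{A.7}$$
On $\mathcal G\cap\{L>\lambda\tau\}$ we have $B_q=A$ and
$$T_{q+1}=\min_{\ell\in j_0}|Z_\ell|\ge L>\lambda\tau\ge\bar\sigma\,c(B_q).$$
Hence $\hat k\le q$ and $\mathrm{SNC}(\alpha)\supset j_0$. By (A.6), (A.7) and part (a),
$$Pr\{\mathrm{SNC}(\alpha)\ne j_0\}\le5\nu+\nu_q+K(\alpha,q)\eta\le\alpha+K(\alpha,q)\eta.$$

*Step 7: proof of (c).* Put $x=\log(e/\alpha)$, and let $C$ denote absolute constants. From $b=\log(1/\alpha)+\log\{6(q+1)(q+2)\}$ we get
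$$b\le Cxq^{1/6},\qquad h\le2\log(1/\alpha)+C,\qquad \kappa^2\le\lambda^2\le Cx\alpha^{-4}.$$
The first of these bounds gives
$$qh\le Cxq^{5/12},\qquad \log\kappa\le\sqrt{2b/q}+h\le Cxq^{-5/12},\qquad \log\lambda\le Cxq^{-1/4}.$$
Since $s^2-1\le2s^2\log s$ for $s\ge1$, both exponents in $K(\alpha,q)$ are at most $Cx^3\alpha^{-4}$. Hence $\log K(\alpha,q)\le C\alpha^{-5}$.

If $q\to\infty$ and $\log(1/\alpha)=o(q^{1/6})$, then $b=o(q^{1/6})$ and $\kappa,\lambda\to1$. The two exponents are then $O(b^{3/2}q^{-1/4}+b^2q^{-1/2})$ and $O(bq^{-1/4})$, and both tend to zero. $\square$

*Simulated quantiles.* Draw $m=\lceil8\nu^{-2}\log(3p/\nu)\rceil$ independent copies of $\boldsymbol\xi$, independently of $\boldsymbol y$. For $1\le k<p$, replace $c(B_k)$ by the empirical upper $3\nu/4$ quantile of the simulated maxima over $B_k$. Given $\boldsymbol y$, Hoeffding's inequality shows that all these values lie between the true upper $\nu$ and upper $\nu/2$ quantiles, except with probability at most $2pe^{-m\nu^2/8}\le2\nu/3$.

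Outside this exceptional event, Step 3 is unchanged. Step 6 applies with $\tau$ equal to the upper $\nu/2$ quantile of $M_A$, for which $\tau^2\le2\log(2q/\nu)\le2b$. Since $5\nu+\nu_q+2\nu/3\le\alpha$, the simulated rule satisfies (5) with $2K$ in place of $K$.

### A.3 Proof of Corollary 1

(a) By Theorem 2, the error probability is at most $\alpha_n+\exp\{C\alpha_n^{-5}-\log(1/\eta)\}$. This tends to zero for the stated levels, and such levels exist when $\eta\to0$. Conversely, every rule with values in $\hat{\mathcal J}_n$ errs with probability at least $\eta$.

(b) Fact 3 gives $W(B)\le\sqrt{2\log|B|}+\sqrt{2\log2}$. Since $\max(p_0,q)\ge p/2$, condition (6) implies
$$\Delta-W(j_0)-W(A)\ge\epsilon\sqrt{2\log(p/2)}-2\sqrt{2\log2}.$$
By (3), $\log(1/\eta)\ge\epsilon^2(\log p)/5$ for all $p$ beyond a value depending only on $\epsilon$. The bound in (a) therefore tends to zero uniformly.

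(c) We may treat separately the subsequences with $p_0<p$ and with $p_0=p$. On the first, (C2), (3) and Fact 3 give $\log(1/\eta)\ge\Delta^2/9$ for large $n$, and (a) applies.

On the second, put $N=n-p$, which is of order $n$ by (C1). The probability $Pr(\chi_N^2\le N/4)$ is exponentially small in $N$, whereas $\nu_0\ge1/(12n)$. So $G_N^{-1}(\nu_0)\ge\sqrt N/2$ for large $n$. By (C3), $\mathrm E[RSS(j_F)]=O(n)$, and hence $\bar\sigma\le\bar\sigma_0=O_p(1)$. Moreover, $c(\emptyset)^2\le2\log(6/\alpha_n)=o(\Delta^2)$, while $T_1\ge\Delta-M_{j_F}=\Delta\{1-o_p(1)\}$ by (C2) and Fact 3. Thus $\hat k=0$ with probability tending to one. $\square$

### A.4 Proof of Theorem 3

(a) Take $\sigma_*=s\in(0,1)$ and draw $\boldsymbol\mu_*\sim N(\boldsymbol 0_n,(1-s^2)\boldsymbol I_n)$. The marginal law of $\boldsymbol y$ is $N(\boldsymbol 0_n,\boldsymbol I_n)$. Almost surely $j_0=j_F$, and $\Delta=\min_\ell|\boldsymbol a_\ell'\boldsymbol\mu_*|/s\ge D$ with probability tending to one as $s\to0$. Averaging over $\boldsymbol\mu_*$ and letting $s\to0$ shows that the supremum is at least
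$$Pr_{\boldsymbol 0,1}(\tilde j\ne j_F)\ge Pr_{\boldsymbol 0,1}(\tilde j=\emptyset).$$
This is the assertion, since $j_0=\emptyset$ when $\boldsymbol\mu_*=\boldsymbol 0$.

(b) Define $t$ by $p\bar\Phi(t)=2\alpha$, and draw the $\theta_\ell$ independently and uniformly from $\{0,2t\}$. Then $p/3\le q<p$ with probability tending to one. The posterior mode of $j_0$ is $\{\ell:Z_\ell>t\}$. Every rule therefore has average error probability at least
$$1-\{1-\bar\Phi(t)\}^p\to1-e^{-2\alpha}\ge3\alpha/2.$$

Let $Y_0=\max_{\ell\in A}|Z_\ell|$ and $Y_1=\min_{\ell\in j_0}|Z_\ell|$, with the values $0$ and $\infty$ for empty sets. For fixed $x_0$ and $x_1$, as $p\to\infty$,
$$\begin{aligned}
&Pr(Y_0\le t+x_0/t,\ Y_1\ge t-x_1/t)\\
&\quad=\Big[1-\bar\Phi(t+x_0/t)-\tfrac12\{\bar\Phi(t+x_1/t)-\bar\Phi(3t-x_1/t)\}\Big]^p\to\exp(-2\alpha e^{-x_0}-\alpha e^{-x_1}).
\end{aligned}$$
Thus $(t(Y_0-t),\,t(t-Y_1))$ converges in law to $(\log(2\alpha/E_0),\,\log(\alpha/E_1))$, where $E_0$ and $E_1$ are independent standard exponential variables. The average of $\eta$ is $Pr(Y_0\ge Y_1)$, which tends to $Pr(E_0E_1\le2\alpha^2)$. For $0<x\le1$,
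$$Pr(E_0E_1\le x)\le x+x\int_x^\infty s^{-1}e^{-s}\,ds\le x\{2+\log(1/x)\}.$$
So the limit is at most $4\alpha^2\log(e/\alpha)$. Averaging the assumed inequality gives $3\alpha/2\le\alpha+4K\alpha^2\log(e/\alpha)$, which proves (b).

(c) The vectors $\boldsymbol a_\ell$ are now orthonormal. Draw $j_0$ uniformly among the sets of size $p_0$, put $\theta_\ell=\pm\Delta$ on $j_0$ with independent fair signs, and let $\boldsymbol\mu_*=\sum_{\ell\in j_0}\theta_\ell\boldsymbol a_\ell$. The posterior probability of a set $j$ of size $p_0$ is proportional to $\prod_{\ell\in j}\cosh(\Delta Z_\ell)$. The Bayes rule thus keeps the $p_0$ largest $|Z_\ell|$. Its error probability is $\eta$, which has the same positive value for all these means. Uniform consistency forces $\eta\to0$.

Choose $t$ with $Pr(M_A\ge t)=\sqrt\eta$. For large $n$, (4) gives $Pr(L\le t)\le10\sqrt\eta<1$, and in particular $t<\Delta$. By independence,
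$$\{1-2\bar\Phi(t)\}^q\to1,\qquad\{1-2\bar\Phi(\Delta-t)\}^{p_0}\to1.$$
Hence $q\bar\Phi(t)\to0$ and $p_0\bar\Phi(\Delta-t)\to0$, so $U\to0$. Both $t$ and $\Delta-t$ then diverge. Since $-\log\bar\Phi(x)\sim x^2/2$ as $x\to\infty$, we get $t\ge\{1-o(1)\}\sqrt{2\log q}$ and $\Delta-t\ge\{1-o(1)\}\sqrt{2\log p_0}$. $\square$

### A.5 Proof of Theorem 4

Let $j\neq j_0$ and $D=j_0\setminus j$. We have
$$Risk(j)-Risk(j_0)=\|\boldsymbol\Pi_{j_F\setminus j}\boldsymbol\mu_*\|^2+|j|-p_0.$$
If $D$ is empty, then $|j|>p_0$ and the difference is positive. Otherwise, with $\boldsymbol\theta_D=(\theta_\ell)_{\ell\in D}$, the difference is at least
$$\|\boldsymbol\Pi_D\boldsymbol\mu_*\|^2-|D|=\boldsymbol\theta_D'\boldsymbol\Gamma_D^{-1}\boldsymbol\theta_D-|D|\ge|D|\Big\{\frac{\Delta^2}{\lambda_{\max}(\boldsymbol\Gamma_{j_0})}-1\Big\}>0.$$

Finally, $\boldsymbol\Gamma_{j_F}$ is the correlation matrix of $\boldsymbol V=(\boldsymbol X'\boldsymbol X)^{-1}$. Therefore
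$$\lambda_{\max}(\boldsymbol\Gamma_{j_0})\le\frac{\lambda_{\max}(\boldsymbol V)}{\min_\ell V_{\ell\ell}}\le\frac{\lambda_{\max}(\boldsymbol V)}{\lambda_{\min}(\boldsymbol V)},$$
which is the condition number of $\boldsymbol X'\boldsymbol X$. $\square$

## References

Bai, Z., Choi, K. P., Fujikoshi, Y. & Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, **30**, 207–216.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Butucea, C., Ndaoud, M., Stepanova, N. A. & Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.*, **46**, 1837–1875.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, **162**, 47–70.

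Dunnett, C. W. & Tamhane, A. C. (1992). A step-up multiple test procedure. *J. Amer. Statist. Assoc.*, **87**, 162–170.

Gao, Z. & Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, **26**, 2605–2638.

Imori, S., Katayama, S. & Wakaki, H. Screening and selection methods in high-dimensional linear regression model. Manuscript, Hiroshima University and Osaka University.

Kinateder, K. K. J., Voss, D. T. & Wang, W. (2000). Exact confidence intervals in the analysis of nonorthogonal saturated designs. *Amer. J. Math. Management Sci.*, **20**, 71–84.

Lee, J. D., Sun, D. L., Sun, Y. & Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.*, **44**, 907–927.

Lenth, R. V. (1989). Quick and easy analysis of unreplicated factorials. *Technometrics*, **31**, 469–473.

Loftus, J. R. & Taylor, J. E. (2015). Selective inference in regression models with groups of variables. arXiv:1511.01478.

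Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

Oda, R. & Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Stat.*, **14**, 1386–1412.

Romano, J. P. & Shaikh, A. M. (2006). Stepup procedures for control of generalizations of the familywise error rate. *Ann. Statist.*, **34**, 1850–1873.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, **48**, 139–145.

Sakurai, T., Yamada, T. & Fujikoshi, Y. (2025). A modified KOO method for selection of variables in large-dimensional regression and estimation of its selection probability. *TR 25-01, Statistical Research Group, Hiroshima University*.

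Wang, W. & Voss, D. T. (2001). Control of error rates in adaptive analysis of orthogonal saturated designs. *Ann. Statist.*, **29**, 1058–1065.

Westfall, P. H. & Young, S. S. (1993). *Resampling-Based Multiple Testing*. Wiley, New York.

Wu, S. S. & Wang, W. (2007). Step-up simultaneous tests for identifying active effects in orthogonal saturated designs. *Ann. Statist.*, **35**, 449–463.

Zheng, X. & Loh, W.-Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.*, **90**, 151–156.
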